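\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ET}{\mathrm{ET}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\UMPU}{\mathrm{UMPU}}
\newcommand{\dens}{\mathrm{dens}}

\begin{document}

\title[How far apart can exact two-sided p-values be?]{How far apart can exact two-sided p-values be? Sharp bounds under log-concavity, total positivity, and fixed-null symmetry}
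\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the equal-tail $p$-value can lie from the UMPU and likelihood-ratio (LR) $p$-values in a one-parameter natural exponential family (NEF) with a log-concave Lebesgue density. Exponential observations are the worst case at every level and every i.i.d.\ sample size $n$. In particular, the largest possible difference is exactly $2G_n(n)-1<0.27/\sqrt n$, where $G_n$ is the gamma distribution function with shape $n$. We also find the smallest possible power of the equal-tail test in this class.

These bounds come from a comparison theorem for sums. If two log-concave laws are ordered by skewness in the sense of van Zwet, then the absolute Lorenz curves of their $n$-fold convolutions have a monotone ratio, although the convolutions themselves need not be ordered. It follows that in every log-concave NEF the kernel $G_n^{-1}\{\PP_\theta(X_1+\dots+X_n\le s)\}$ is totally positive of order two in $(\theta,s)$.

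The bounds do not cover the density-ordered $p$-value, for which we prove a separate result. In a steep NEF whose density is continuous and positive on its support interval, the density-ordered and LR $p$-values of one observation agree at a given null if and only if the null density is symmetric and strictly unimodal. This settles the density--LR problem of Bar-Lev and Hoessly, using a single null parameter.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A common way to report a two-sided $p$-value is to double the smaller tail probability. In an exponential family, testing theory recommends other procedures: inversion of the uniformly most powerful unbiased (UMPU) tests, or of the likelihood-ratio tests. For a continuous model all three are exact, but under a skewed null law they give different numbers. This paper asks how large the difference can be.

The competing definitions are discussed by Gibbons and Pratt \cite{GP}, George and Mudholkar \cite{GM} and Kulinskaya \cite{Kul}, among others. The structural results concern exact agreement. Bar-Lev, Bshouty and Letac \cite{BBL} showed, under regularity conditions, that the UMPU and LR tests agree at all levels and all nulls only for the normal, gamma and inverse-Gaussian families.

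Our starting point is the paper of Bar-Lev and Hoessly \cite{BH}, who compare four constructions: equal-tail (ET), UMPU, LR and density-ordered. For the three pairs that do not involve LR, they prove under their regularity assumptions that agreement at a fixed null is equivalent to symmetry. Disagreement is thus the usual situation. On its size they offer two observations. Exactness alone gives no pointwise bound, and in a hyperbolic-secant model the ET $p$-value differs from the UMPU and LR $p$-values by as much as $0.186$. They also leave open the one-observation classification of the ET--LR and density--LR coincidences.

We show that one shape condition, log-concavity of the density, determines the worst case exactly. The condition holds for the normal and hyperbolic-secant families, for gamma families of shape at least one, for the families generated by the uniform, Laplace and logistic laws, and for all their truncations to intervals.

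Several earlier inequalities are related to ours. In its one-dimensional form, Gr\"unbaum's inequality \cite{Gru} says that a log-concave law has mass at least $1/e$ on each side of its mean. This is our $p$-value bound for a single observation falling at the null mean. Brazitikos and Chasapis \cite{BC} give sharp estimates for the Cram\'er transform of log-concave laws. Harremo\"es \cite{Har} obtains stochastic comparisons of the signed likelihood root for specific families, including the gamma and inverse-Gaussian families. The difficulty here is the dependence on $n$. Using only the fact that a sum of log-concave variables is log-concave gives a bound that does not improve with $n$, while an Edgeworth expansion gives no sharp bound at a fixed $n$.

There are four contributions. The first three assume log-concavity.

First, we identify a part of van Zwet's skewness order \cite{vZ} that passes from two laws to their i.i.d.\ sums (Theorem~\ref{thm:sum}). The proof interpolates between the two laws and uses the sign-change criterion of Karlin and Novikoff \cite{KN}. Differentiating along a path, and using log-concavity of the remaining summands, is in the tradition of Proschan \cite{Pro} and Efron \cite{Efr}.

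Second, let $T_n$ be the sum of the observations and $G_n$ the gamma distribution function with shape $n$. We prove that
\[
(\theta,s)\longmapsto G_n^{-1}\{\PP_\theta(T_n\le s)\}
\]
is totally positive of order two (Theorem~\ref{thm:TP}). Consequently the power of a one-sided test at one level confines its power at every other level between two gamma curves.

Third, we find the exact range of the tail probabilities of the UMPU and LR tests, for each level and each $n$ (Theorem~\ref{thm:tails}). This gives the sharp inequality
\[
\max\{|p_{\ET}-p_{\UMPU}|,\ |p_{\ET}-p_{\LR}|\}\le 2G_n(n)-1<\frac{0.27}{\sqrt n}.
\]
We also obtain sharp bounds on the probability of conflicting decisions and on the bias of the equal-tail test.

Fourth, without log-concavity, we classify density--LR coincidence at a single null, for steep families with a continuous positive density (Theorem~\ref{thm:dens}). The corresponding result in \cite{BH} needs all null parameters, unboundedly many sample sizes and an assumed Edgeworth expansion.

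Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:comparison} proves the comparison and total positivity theorems, and Section~\ref{sec:bounds} applies the comparison to two-sided tests. Section~\ref{sec:dens} treats the density ordering. Sections~\ref{sec:examples} and~\ref{sec:discussion} contain examples and remaining questions. The appendices give the estimates for the gamma constants and the symmetry argument used in Section~\ref{sec:dens}.

\section{Definitions and preliminaries}\label{sec:prelim}

\subsection{Natural exponential families}

Let $h\ge0$ be a function on $\R$, put $k(\theta)=\log\int e^{\theta x}h(x)\,dx$, and let $\Theta$ be the interior of $\{k<\infty\}$. The NEF generated by $h$ has densities
\[
f_\theta(x)=e^{\theta x-k(\theta)}h(x),\qquad\theta\in\Theta,
\]
and means $m(\theta)=k'(\theta)$; see \cite{BN}. The following assumption is in force throughout.

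\begin{assumption}\label{ass:main}
The function $h$ is positive and continuous on an open interval $S$ and vanishes elsewhere. The set $\Theta$ is nonempty and the family is steep, that is, $m(\Theta)=S$.
\end{assumption}

For an i.i.d.\ sample write $T_n=X_1+\dots+X_n$ and $F_\theta(s)=\PP_\theta(T_n\le s)$, the dependence of $F_\theta$ on $n$ being understood. We test $\theta=\theta_0$ against $\theta\ne\theta_0$ and put $m_0=m(\theta_0)$. The generalized likelihood ratio at $T_n=s$ is $e^{-nI(s/n)}$, where
\[
I(x)=\sup_{\theta\in\Theta}\{(\theta-\theta_0)x-k(\theta)+k(\theta_0)\}.
\]
On $S$ the function $I$ is smooth and strictly convex, with $I(m_0)=0$, and the supremum is attained at $\theta=\theta_0+I'(x)$. Since the null law has no atoms, $I$ tends to infinity at both ends of $S$.

\subsection{The four two-sided $p$-values}

Let $Z$ be an integrable random variable whose distribution function is continuous, and strictly increasing on an interval carrying all the mass. Let $Q_Z$ be its quantile function. Its absolute Lorenz curve, taken with positive sign, is
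\begin{equation}\label{eq:H}
H_Z(u)=\int_0^u\{\E Z-Q_Z(p)\}\,dp
=\max_{\PP(B)=u}\E\{Z(u-\one_B)\},\qquad 0<u<1.
\end{equation}
The maximum is attained at $B=\{Z\le Q_Z(u)\}$. The function $H_Z$ is positive, continuously differentiable and strictly concave, and tends to zero at $0$ and $1$. It is unchanged by translating $Z$, and $H_{-Z}(u)=H_Z(1-u)$.

We write $H_\theta$ for the curve of $T_n$ under $\PP_\theta$. Differentiation under the integral sign gives
\begin{equation}\label{eq:dF}
\partial_\theta F_\theta(s)=\E_\theta\big[\{T_n-nm(\theta)\}\one_{\{T_n\le s\}}\big]=-H_\theta(F_\theta(s)),\qquad s\in nS.
\end{equation}

A two-tailed test rejects when $T_n\le c_1$ or $T_n\ge c_2$. Put $u=F_{\theta_0}(c_1)$ and $v=F_{\theta_0}(c_2)$. The null tail probabilities are $u$ and $1-v$, and the level is $\alpha$ when $v-u=1-\alpha$.

\begin{definition}\label{def:p}
The level-$\alpha$ ET, UMPU and LR tests are the two-tailed tests of level $\alpha$ that satisfy, respectively,
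\[
u=\alpha/2,\qquad H_{\theta_0}(u)=H_{\theta_0}(v),\qquad I(c_1/n)=I(c_2/n).
\]
The corresponding $p$-value of $s\in nS$ is the level at which $s$ is a critical point. It is one at the null median of $T_n$ for ET, and at $nm_0$ for UMPU and LR. If $f$ is the null density of $T_n$, the density-ordered $p$-value is
\[
p_{\dens}(s)=\PP_{\theta_0}\{f(T_n)\le f(s)\}.
\]
\end{definition}

By \eqref{eq:dF}, the second equation says that the power function is stationary at $\theta_0$. This is the usual condition for the UMPU test \cite[Section~4.2]{LR}. Strict concavity of $H_{\theta_0}$ and strict convexity of $I$ show that the tests exist, are unique, and are nested in $\alpha$.

\subsection{Log-concavity and the skewness order}

\begin{assumption}\label{ass:lc}
The function $\log h$ is concave on $S$.
\end{assumption}

This condition holds for one member of a NEF if and only if it holds for all. It makes steepness automatic, because an integrable log-concave function decays exponentially and so $\{k<\infty\}$ is open.

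We use three standard facts; see \cite{SW} for the first two and \cite{Bob} for the third.
\begin{enumerate}[label=(L\arabic*)]
\item Convolutions of log-concave densities are log-concave.
\item If $g$ is log-concave, $c_1<c_2$ and $x<x'$, then
\[
g(c_2-x)\,g(c_1-x')\le g(c_1-x)\,g(c_2-x').
\]
\item If $X$ has a log-concave density $f$, then $J_X=f\circ Q_X$ is positive and concave on $(0,1)$. Conversely, if $J$ is positive and concave on $(0,1)$, then $p\mapsto\int_{1/2}^p dt/J(t)$ is the quantile function of a law with a log-concave density.
\end{enumerate}

Van Zwet's order \cite{vZ} declares $X\le_cY$ when $Q_Y\circ Q_X^{-1}$ is convex. For log-concave densities this means that $J_Y/J_X$ is nonincreasing. A standard exponential variable $\mathcal E$ has $J_{\mathcal E}(p)=1-p$ and $J_{-\mathcal E}(p)=p$. For positive concave $J$, both $(1-p)/J(p)$ and $J(p)/p$ are nonincreasing. Hence every $X$ with a log-concave density satisfies
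\begin{equation}\label{eq:sandwich}
-\mathcal E\le_cX\le_c\mathcal E.
\end{equation}

\subsection{The gamma benchmark}

For real $\nu\ge1$ let $G_\nu$ be the gamma distribution function with shape $\nu$ and unit scale. Since $\int_0^y(\nu-s)s^{\nu-1}e^{-s}ds=y^\nu e^{-y}$, the curve \eqref{eq:H} of this law is
\begin{equation}\label{eq:gamma}
\gamma_\nu(u)=\frac{y^\nu e^{-y}}{\Gamma(\nu)}=y\,G_\nu'(y),\qquad y=G_\nu^{-1}(u).
\end{equation}
It increases up to $u_\nu=G_\nu(\nu)$ and then decreases. For $0<\alpha<1$ let $a<\nu<b$ solve
\begin{equation}\label{eq:ab}
a^\nu e^{-a}=b^\nu e^{-b},\qquad G_\nu(a)+1-G_\nu(b)=\alpha,
\end{equation}
and define
\[
\lambda_\nu(\alpha)=G_\nu(a),\qquad
\delta_\nu(\alpha)=2\lambda_\nu(\alpha)-\alpha,\qquad
\delta_\nu(1)=2G_\nu(\nu)-1.
\]
Thus $\lambda_n(\alpha)$ is the lower tail probability of the classical unbiased test for a normal variance with $2n$ degrees of freedom.

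\begin{lemma}\label{lem:delta}
The function $\delta_\nu$ increases continuously on $(0,1]$, starting from $\delta_\nu(0+)=0$. For integers $n\ge1$ one has $\delta_n(1)<0.27/\sqrt n$, and $\sqrt n\,\delta_n(1)\to2/(3\sqrt{2\pi})\approx0.266$.
\end{lemma}

The proof is in Appendix~\ref{app:gamma}.

\section{Comparison with the gamma family at arbitrary sample size}\label{sec:comparison}

\subsection{A skewness comparison for sums}

\begin{theorem}[Monotone ratio of Lorenz curves]\label{thm:sum}
Let $X$ and $Y$ have log-concave densities, with $X\le_cY$. Let $X^{(n)}$ and $Y^{(n)}$ be sums of $n$ independent copies of $X$ and of $Y$. Then, for every $n\ge1$, the ratio $H_{Y^{(n)}}/H_{X^{(n)}}$ is nondecreasing on $(0,1)$.
\end{theorem}

\begin{proof}
\emph{Stage 1: a path of log-concave laws.}
For $0\le\sigma\le1$ put
\[
J_\sigma=(1-\sigma)J_X+\sigma J_Y,\qquad q_\sigma(p)=\int_{1/2}^p\frac{dt}{J_\sigma(t)}.
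\]
By (L3), each $q_\sigma$ is the quantile function of a law with a log-concave density. Up to translation, $q_0=Q_X$ and $q_1=Q_Y$. Since either $J_\sigma\ge J_X/2$ or $J_\sigma\ge J_Y/2$, we have $|q_\sigma|\le2(|q_0|+|q_1|)$. By dominated convergence, $\sigma\mapsto q_\sigma$ is continuous from $[0,1]$ into $L^1(0,1)$.

For $0<\sigma<1$,
\[
\partial_\sigma q_\sigma(p)=\int_{1/2}^p\frac{w_\sigma(t)}{J_\sigma(t)}\,dt,
\qquad
w_\sigma=\frac{1-J_Y/J_X}{1-\sigma+\sigma J_Y/J_X}.
\]
The function $w_\sigma$ takes values in $[-1/\sigma,1/(1-\sigma)]$. Hence $|\partial_\sigma q_\sigma|\le|q_\sigma|/\{\sigma(1-\sigma)\}$, and the path is differentiable in $L^1(0,1)$. Moreover, $w_\sigma$ is nondecreasing because $J_Y/J_X$ is nonincreasing. Therefore
\[
\partial_\sigma q_\sigma=\varphi_\sigma\circ q_\sigma,
\qquad \varphi_\sigma'=w_\sigma\circ q_\sigma^{-1},
\]
where $\varphi_\sigma$ is convex and Lipschitz. We extend it to a convex Lipschitz function on $\R$.

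\emph{Stage 2: the derivative of the Lorenz curve.}
Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Put $Z_\sigma=\sum_iq_\sigma(U_i)$ and $K_\sigma=H_{Z_\sigma}$. By (L1), $Z_\sigma$ has a log-concave density. By \eqref{eq:H}, $|K_\tau(u)-K_\sigma(u)|\le\E|Z_\tau-Z_\sigma|$, so $K_\sigma(u)$ is continuous in $\sigma\in[0,1]$.

Fix $u$ and let $B_\sigma=\{Z_\sigma\le Q_{Z_\sigma}(u)\}$. The maximum formula in \eqref{eq:H} gives
\[
\E\{(Z_\tau-Z_\sigma)(u-\one_{B_\sigma})\}
\le K_\tau(u)-K_\sigma(u)\le
\E\{(Z_\tau-Z_\sigma)(u-\one_{B_\tau})\}.
\]
As $\tau\to\sigma$, the variables $Z_\tau$ converge pointwise and their $u$-quantiles converge, so $\one_{B_\tau}\to\one_{B_\sigma}$ almost surely. Dividing by $\tau-\sigma$, we obtain for $0<\sigma<1$
\[
\partial_\sigma K_\sigma(u)=\E\{(\partial_\sigma Z_\sigma)(u-\one_{B_\sigma})\}.
\]

Now fix $\sigma\in(0,1)$. Write $\xi=q_\sigma(U_1)$, $Z'=Z_\sigma-\xi$, and
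\[
\pi_u(x)=\PP\{x+Z'\le Q_{Z_\sigma}(u)\}.
\]
The summands are identically distributed and $B_\sigma$ is symmetric in them. Conditioning on $\xi$ therefore gives
\begin{equation}\label{eq:three}
\begin{gathered}
\E\{u-\pi_u(\xi)\}=0,\qquad
K_\sigma(u)=n\,\E[\xi\{u-\pi_u(\xi)\}],\\
\partial_\sigma K_\sigma(u)=n\,\E[\varphi_\sigma(\xi)\{u-\pi_u(\xi)\}].
\end{gathered}
\end{equation}

\emph{Stage 3: the sign of the derivative.}
Let $0<u<v<1$ and define
\[
\kappa(x)=\frac{v-\pi_v(x)}{K_\sigma(v)}-\frac{u-\pi_u(x)}{K_\sigma(u)}.
\]
By \eqref{eq:three},
\begin{equation}\label{eq:kappa}
\E\kappa(\xi)=0,\qquad\E\{\xi\kappa(\xi)\}=0,\qquad
\partial_\sigma\log\frac{K_\sigma(v)}{K_\sigma(u)}=n\,\E\{\varphi_\sigma(\xi)\kappa(\xi)\}.
\end{equation}

We claim that $\{\kappa<0\}$ is an interval. Let $c_1<c_2$ be the quantiles of $Z_\sigma$ of orders $u$ and $v$. If $n=1$, then $\kappa$ is a step function with a downward step at $c_1$ and an upward step at $c_2$. If $n\ge2$, then $Z'$ has a log-concave density $g$, and $\kappa$ is absolutely continuous with derivative
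\[
\kappa'(x)=\frac{g(c_2-x)}{K_\sigma(v)}-\frac{g(c_1-x)}{K_\sigma(u)}.
\]
By (L2), one cannot have $\kappa'(x)>0>\kappa'(x')$ with $x<x'$. In both cases $\kappa$ is first nonincreasing and then nondecreasing, where either part may be absent. This proves the claim.

If the interval $\{\kappa<0\}$ has length zero or is unbounded, then either $\kappa(x)$ or $(x-x_1)\kappa(x)$, for a suitable $x_1$, has constant sign almost everywhere. The first two equations in \eqref{eq:kappa} then force $\kappa(\xi)=0$ almost surely.

Otherwise the interval has finite endpoints $x_1<x_2$. Let $\ell$ be the affine function that agrees with $\varphi_\sigma$ at these points. By convexity, $\varphi_\sigma-\ell$ is nonpositive between them and nonnegative outside. Thus $(\varphi_\sigma-\ell)\kappa\ge0$, and
\[
\E\{\varphi_\sigma(\xi)\kappa(\xi)\}=\E\{(\varphi_\sigma-\ell)(\xi)\,\kappa(\xi)\}\ge0.
\]

In every case the derivative in \eqref{eq:kappa} is nonnegative. By continuity at $\sigma=0$ and $\sigma=1$, we conclude that $K_0(v)/K_0(u)\le K_1(v)/K_1(u)$.
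\end{proof}

\begin{remark}[The order itself is not inherited]\label{rem:notinherited}
The conclusion cannot be strengthened to $X^{(n)}\le_cY^{(n)}$. Let $X$ be uniform on $(0,1)$ and let $Y$ have density proportional to $e^{-x}$ on $(0,1)$. Then $X\le_cY$. The densities of $X^{(2)}$ and $Y^{(2)}$ both increase on $(0,1)$ and decrease on $(1,2)$. The masses of $(0,1)$ are $1/2$ and $(1-2e^{-1})/(1-e^{-1})^2>0.66$, respectively. Hence $J_{Y^{(2)}}/J_{X^{(2)}}$ is strictly increasing on $(0.5,0.66)$.
\end{remark}

\begin{corollary}\label{cor:ratio}
Under Assumption~\ref{ass:lc}, for every $n\ge1$ and $\theta\in\Theta$, the function $H_\theta(u)/\gamma_n(u)$ is nonincreasing in $u$, and $H_\theta(u)/\gamma_n(1-u)$ is nondecreasing in $u$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sum} to the two relations in \eqref{eq:sandwich}, with $X$ having density $f_\theta$.
\end{proof}

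\subsection{Total positivity of the one-sided $p$-values}

Express the two one-sided $p$-values on the gamma scale:
\[
y_n(\theta,s)=G_n^{-1}\{F_\theta(s)\},\qquad
z_n(\theta,s)=G_n^{-1}\{1-F_\theta(s)\}.
\]

\begin{theorem}[Total positivity]\label{thm:TP}
Suppose Assumption~\ref{ass:lc} holds and $n\ge1$. For $\theta_1<\theta_2$ in $\Theta$ and $s_1<s_2$ in $nS$,
\begin{equation}\label{eq:TP}
y_n(\theta_1,s_1)\,y_n(\theta_2,s_2)\ge y_n(\theta_1,s_2)\,y_n(\theta_2,s_1),
\end{equation}
and the same inequality holds for $z_n$. Equality holds identically for $y_n$ when the observations are exponential, and for $z_n$ when their negatives are exponential.
\end{theorem}

\begin{proof}
By \eqref{eq:dF} and \eqref{eq:gamma}, with $u=F_\theta(s)$,
\[
\partial_\theta\log y_n(\theta,s)=-\frac{H_\theta(u)}{\gamma_n(u)},
\qquad
\partial_\theta\log z_n(\theta,s)=\frac{H_\theta(u)}{\gamma_n(1-u)}.
\]
By Corollary~\ref{cor:ratio}, both expressions are nondecreasing in $s$. Integration over $[\theta_1,\theta_2]$ gives the two inequalities. For $h=\one_{(0,\infty)}$ we have $y_n(\theta,s)=-\theta s$, and for $h=\one_{(-\infty,0)}$ we have $z_n(\theta,s)=-\theta s$.
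\end{proof}

\begin{corollary}[Power at a second level]\label{cor:ROC}
Suppose Assumption~\ref{ass:lc} holds. If the upper-tail test of level $\alpha_0$ has power $\beta_0$ at some $\theta>\theta_0$, then the power $\beta$ at $\theta$ of the upper-tail test of level $\alpha<\alpha_0$ satisfies
\[
G_n\!\left(\frac{G_n^{-1}(\alpha)\,G_n^{-1}(\beta_0)}{G_n^{-1}(\alpha_0)}\right)
\le\beta\le
1-G_n\!\left(\frac{G_n^{-1}(1-\alpha)\,G_n^{-1}(1-\beta_0)}{G_n^{-1}(1-\alpha_0)}\right).
\]
For $\alpha>\alpha_0$ both inequalities are reversed. Both bounds are attained.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:TP} to $\theta_0<\theta$ and the two critical points. The kernel $z_n$ gives the left inequality and $y_n$ gives the right one.
\end{proof}

\section{Sharp bounds for exact two-sided $p$-values}\label{sec:bounds}

\subsection{Division of the level between the tails}

\begin{theorem}[Exact range of the tail probabilities]\label{thm:tails}
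Suppose Assumption~\ref{ass:lc} holds, and let $n\ge1$, $\theta_0\in\Theta$ and $0<\alpha<1$. Each null tail probability of the level-$\alpha$ UMPU test, and of the level-$\alpha$ LR test, lies in
\[
[\,\alpha-\lambda_n(\alpha),\ \lambda_n(\alpha)\,].
\]
For both tests, every point of this interval is the lower tail probability in some log-concave NEF. The value $\lambda_n(\alpha)$ is attained by exponential observations.
\end{theorem}

\begin{proof}
It suffices to show that for both tests
\begin{equation}\label{eq:goal}
\gamma_n(u)\le\gamma_n(v),\qquad\text{where } v=u+1-\alpha.
\end{equation}
Indeed, by strict concavity, $\gamma_n(u+1-\alpha)-\gamma_n(u)$ is strictly decreasing in $u$, and it vanishes at $\lambda_n(\alpha)$. So \eqref{eq:goal} gives $u\le\lambda_n(\alpha)$. The same result for the reflected family gives $\alpha-u\le\lambda_n(\alpha)$.

\emph{The UMPU test.} Here $H_{\theta_0}(u)=H_{\theta_0}(v)$, and \eqref{eq:goal} follows from Corollary~\ref{cor:ratio}.

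\emph{The LR test.} Fix $s\in nS$. By \eqref{eq:dF}, the map $\theta\mapsto p=F_\theta(s)$ is a decreasing diffeomorphism onto an interval. We may therefore regard the likelihood $e^{\theta s-nk(\theta)}$ as a function $\Lambda_s(p)$. Since $H_\theta'(p)=nm(\theta)-s$ at $p=F_\theta(s)$, Corollary~\ref{cor:ratio} gives
\begin{equation}\label{eq:lik}
\frac{\Lambda_s'(p)}{\Lambda_s(p)}=\frac{nm(\theta)-s}{H_\theta(p)}
=\frac{H_\theta'(p)}{H_\theta(p)}\le\frac{\gamma_n'(p)}{\gamma_n(p)}.
\end{equation}
Hence $\Lambda_s/\gamma_n$ is nonincreasing. By steepness, $\Lambda_s$ attains its maximum at an interior point $\hat p_s$. The left side of \eqref{eq:lik} vanishes there, so $\hat p_s\le u_n$.

Let $\rho$ be the common value of the likelihood ratio at the critical points $c_1<nm_0<c_2$. The maximum likelihood estimate at $c_1$ is smaller than $\theta_0$, so $u<\hat p_{c_1}$. Thus
\[
\rho=\frac{\Lambda_{c_1}(u)}{\Lambda_{c_1}(\hat p_{c_1})}
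\ge\frac{\gamma_n(u)}{\gamma_n(\hat p_{c_1})}\ge\frac{\gamma_n(u)}{\gamma_n(u_n)}.
\]
If $v\le u_n$, then \eqref{eq:goal} holds because $\gamma_n$ increases on $(0,u_n]$. If $v>u_n$, then $u_n\in[\hat p_{c_2},v]$ belongs to the domain of $\Lambda_{c_2}$, and
\[
\rho=\frac{\Lambda_{c_2}(v)}{\Lambda_{c_2}(\hat p_{c_2})}
\le\frac{\Lambda_{c_2}(v)}{\Lambda_{c_2}(u_n)}\le\frac{\gamma_n(v)}{\gamma_n(u_n)}.
\]
The last two displays give \eqref{eq:goal}.

\emph{Attainment.} For $\nu\ge n$ the gamma family of shape $\nu/n$ is log-concave, and $T_n$ has shape $\nu$. At the null of unit scale, both tests are determined by \eqref{eq:ab} and have lower tail probability $\lambda_\nu(\alpha)$. This number is continuous in $\nu$. It tends to $\alpha/2$ as $\nu\to\infty$, since $0\le\delta_\nu(\alpha)\le2G_\nu(\nu)-1\to0$ by Lemma~\ref{lem:delta} and the central limit theorem. These families, their reflections and the normal family cover the whole interval.
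\end{proof}

\subsection{Numerical discrepancy and conflicting decisions}

\begin{corollary}[Sharp discrepancy bounds]\label{cor:p}
Suppose Assumption~\ref{ass:lc} holds, and let $\bullet$ stand for either $\UMPU$ or $\LR$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$, every null parameter and every $s\in nS$,
\begin{equation}\label{eq:pbound}
|p_{\ET}(s)-p_\bullet(s)|\le\delta_n(p_\bullet(s))\le2G_n(n)-1<\frac{0.27}{\sqrt n}.
\end{equation}
\item The null probability that exactly one of $p_{\ET}$ and $p_\bullet$ is at most $\alpha$ does not exceed $\min\{\delta_n(\alpha),2(1-\alpha)\}$.
\end{enumerate}
For exponential observations, the first inequality in \eqref{eq:pbound} is an equality for all $s\ge nm_0$, the second is an equality at $s=nm_0$, and the bound in \textup{(ii)} is attained at every level.
\end{corollary}

\begin{proof}
Let $s\ne nm_0$ and $\alpha=p_\bullet(s)$. Let $w$ be the null probability of the rejection tail that ends at $s$. Theorem~\ref{thm:tails} gives $|2w-\alpha|\le\delta_n(\alpha)$. If $w\le1/2$, then $p_{\ET}(s)=2w$. If $w>1/2$, then $p_{\ET}(s)=2-2w$, and $|2-2w-\alpha|\le2w-\alpha$. This proves the first inequality, which extends to $s=nm_0$ by continuity. The others follow from Lemma~\ref{lem:delta}.

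On the scale of $F_{\theta_0}(T_n)$, which is uniform under the null, the two acceptance regions are intervals of length $1-\alpha$ shifted by $|u-\alpha/2|$. Their symmetric difference has measure $\min\{|2u-\alpha|,2(1-\alpha)\}$. This proves (ii).

For exponential observations, $u=\lambda_n(\alpha)$, and $w=\alpha-\lambda_n(\alpha)<1/2$ when $s>nm_0$. The equality statements follow.
\end{proof}

\subsection{Bias of the equal-tail test}

\begin{theorem}[Smallest power]\label{thm:bias}
Suppose Assumption~\ref{ass:lc} holds. Put
\[
a=G_n^{-1}(\alpha/2),\qquad b=G_n^{-1}(1-\alpha/2),\qquad r_*=\frac{n\log(b/a)}{b-a}.
\]
At every $\theta\in\Theta$, the level-$\alpha$ equal-tail test has power at least
\[
\beta_n(\alpha)=G_n(r_*a)+1-G_n(r_*b).
\]
For exponential observations this value is attained.
\end{theorem}

\begin{proof}
The critical points satisfy $y_n(\theta_0,c_1)=a$ and $y_n(\theta_0,c_2)=b$. Let $\theta\le\theta_0$ and write $y_n(\theta,c_1)=ra$. By \eqref{eq:TP}, $y_n(\theta,c_2)\le rb$. The power at $\theta$ is therefore at least $G_n(ra)+1-G_n(rb)$. The derivative of this expression in $r$ has the sign of $a^ne^{-ra}-b^ne^{-rb}$, so its minimum is at $r_*$. The case $\theta>\theta_0$ follows by reflection. For exponential observations the expression is the exact power at $\theta=r\theta_0$.
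\end{proof}

\section{Density--LR coincidence at a fixed null}\label{sec:dens}

The bound \eqref{eq:pbound} fails for the density ordering. For one standard exponential observation, $p_{\dens}(x)=e^{-x}\to1$ as $x\downarrow0$, while the other three $p$-values tend to zero. We can, however, say exactly when the density and LR orderings agree. Log-concavity is not assumed in this section.

\begin{theorem}[Fixed-null classification]\label{thm:dens}
Suppose Assumption~\ref{ass:main} holds, let $n=1$, and fix $\theta_0\in\Theta$. Then $p_{\dens}=p_{\LR}$ on $S$ if and only if $f_{\theta_0}$ is symmetric about $m_0$ and strictly decreasing on $S\cap[m_0,\infty)$.
\end{theorem}

\begin{proof}
Write $f=f_{\theta_0}$. If $f$ has the stated form, both constructions order the observations by $|x-m_0|$, so they agree.

Conversely, $p_{\LR}(x)$ is a strictly decreasing function of $I(x)$, and $p_{\dens}(x)$ is a nondecreasing function of $f(x)$. If they agree, then $I(x)<I(x')$ implies $f(x)>f(x')$. If $I(x)=I(x')>0$, moving either point slightly towards $m_0$ and using continuity gives $f(x)=f(x')$. Thus $f=g\circ I$ on $S$ with $g$ strictly decreasing. Proposition~\ref{prop:sym} in Appendix~\ref{app:sym} shows that $f$ is symmetric. Strict monotonicity follows from that of $g$ and $I$.
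\end{proof}

\begin{corollary}\label{cor:dens}
Suppose Assumption~\ref{ass:main} holds. Fix one $n\ge1$ for which $T_n$ has a continuous density on $nS$. If $p_{\dens}=p_{\LR}$ at $\theta_0$, then $f_{\theta_0}$ is symmetric. The equality holds for all $\theta_0$ in a nonempty open interval if and only if the NEF is Gaussian.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:dens} to the NEF of $T_n$, whose cumulant function is $nk$. Symmetry of $T_n$ means that the odd derivatives of $k$ of order at least three vanish at $\theta_0$. So $f_{\theta_0}$ is symmetric. If this happens on an interval, the analytic function $k'''$ vanishes identically and the family is Gaussian. The converse follows from Theorem~\ref{thm:dens}.
\end{proof}

\section{Explicit examples and decision consequences}\label{sec:examples}

\subsection{The size of the bounds}

The table gives rounded values of the sharp constants. The last three columns refer to $\alpha=0.05$.
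\[
\begin{array}{c|cccc}
n&\text{largest difference}&\text{largest tail}&\text{largest disagreement}&\text{smallest ET power}\\
&\delta_n(1)&\lambda_n(\alpha)&\delta_n(\alpha)&\beta_n(\alpha)\\ \hline
1&0.264&0.0415&0.033&0.0405\\
2&0.188&0.0377&0.025&0.0444\\
5&0.119&0.0335&0.017&0.0476\\
10&0.084&0.0311&0.012&0.0488
\end{array}
\]
For example, take five observations from any log-concave NEF. If the UMPU or LR $p$-value is $0.05$, then the doubled tail probability lies between $0.033$ and $0.067$, whatever the null parameter.

\subsection{The hyperbolic-secant family}

The function $1/\cosh(\pi x/2)$ is log-concave. For $n=1$ and $\theta_0=\pi/4$, Bar-Lev and Hoessly \cite{BH} report a largest grid difference of $0.186$ for both ET--UMPU and ET--LR. At level $0.05$ they find disagreement probabilities of about $0.020$ and $0.008$. Corollary~\ref{cor:p} bounds these quantities by $1-2/e$ and $0.033$ at every null parameter.

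\subsection{Families that are not log-concave}

Assumption~\ref{ass:lc} cannot be dropped at any sample size. Fix $n$ and take gamma observations of shape $\nu/n$. At the null mean, $p_{\UMPU}=p_{\LR}=1$. The null probability that $T_n$ falls below its mean is at least $\nu^\nu e^{-\nu}/\Gamma(\nu+1)$, which tends to one as $\nu\downarrow0$. Hence $p_{\ET}$ at the null mean tends to zero.

\section{Discussion}\label{sec:discussion}

The equal-tail and UMPU $p$-values agree only under symmetry \cite{BH}. In a log-concave NEF their disagreement is nevertheless bounded by that of a single explicit model, uniformly in the null parameter. The same is true of the equal-tail and LR $p$-values. The constants are those of the classical unbiased chi-square test.

The improvement with $n$ rests on the summands being identically distributed. This is what produces the orthogonality relation $\E\{\xi\kappa(\xi)\}=0$ in \eqref{eq:kappa}. The bounds for $n=1$ apply more widely, to any canonical statistic with a log-concave density. Examples are weighted sums of independent log-concave responses, and the conditional laws that define UMPU tests with nuisance parameters when the canonical vector has a log-concave density.

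Two questions of sharpness are not answered here. First, for $n\ge2$ we do not know whether exponential observations maximize $|p_{\ET}-p_{\dens}|$ among log-concave families. Remark~\ref{rem:notinherited} shows that the general comparison does not extend to the densities of the sums. Second, Corollary~\ref{cor:p} gives $|p_{\UMPU}-p_{\LR}|\le2\delta_n(1)$, but we make no claim that this is sharp. These two $p$-values coincide for exponential observations, so their worst case must be a different law.

\appendix

\section{The gamma constants}\label{app:gamma}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
Parametrize \eqref{eq:ab} by the common height $\eta=\gamma_\nu(u)=\gamma_\nu(v)$, where $u=G_\nu(a)$ and $v=G_\nu(b)$. Since $\gamma_\nu'(p)=\nu-G_\nu^{-1}(p)$,
\[
\frac{du}{d\eta}=\frac1{\nu-a},\qquad\frac{d(1-v)}{d\eta}=\frac1{b-\nu}.
\]
For $0<t<\nu$ one has $(\nu+t)^\nu e^{-t}>(\nu-t)^\nu e^{t}$, so $b-\nu>\nu-a$. Hence both $\alpha=u+(1-v)$ and $\delta_\nu(\alpha)=u-(1-v)$ increase continuously with $\eta$. They start from zero and end at $1$ and $2u_\nu-1$.

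Define $\vartheta_n$ by
\[
\frac{e^n}2=\sum_{j<n}\frac{n^j}{j!}+\vartheta_n\frac{n^n}{n!}.
\]
Since $1-G_n(n)=e^{-n}\sum_{j<n}n^j/j!$, we have $\delta_n(1)=2\vartheta_ne^{-n}n^n/n!$. Ramanujan's estimate, proved in \cite{FGKP}, implies $1/3<\vartheta_n<1/3+4/(135n)$. Stirling's formula now gives the stated limit. With the bound $n!>\sqrt{2\pi n}\,(n/e)^ne^{1/(12n+1)}$ of Robbins \cite{Rob}, we also get
\[
\sqrt n\,\delta_n(1)<\frac2{3\sqrt{2\pi}}\exp\Big(\frac4{45n}-\frac1{12n+1}\Big)
\le\frac{2e^{7/585}}{3\sqrt{2\pi}}<0.27.\qedhere
\]
\end{proof}

\section{Densities that are functions of the likelihood ratio}\label{app:sym}

\begin{proposition}\label{prop:sym}
Suppose Assumption~\ref{ass:main} holds. If $f_{\theta_0}=g\circ I$ on $S$ for a nonincreasing function $g$, then $f_{\theta_0}$ is symmetric about $m_0$.
\end{proposition}

\begin{proof}
We may take $\theta_0=0$ and $h=f_{\theta_0}=f$, so that $k(\theta)=\log\E e^{\theta X}$ under the null. For $t\ge0$ let $a(t)\le m_0\le b(t)$ be the solutions of $I(x)=t$, and let
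\[
c(t)=\tfrac12\{a(t)+b(t)\}.
\]
The function $c$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $c(0)=m_0$. Suppose that $f$ is not symmetric. We show that $c$ must oscillate at infinity, and then that it cannot do so.

\emph{Stage 1: reflection.}
For $\zeta\in\R$ and $y>0$ put
\[
D_\zeta(y)=f(\zeta-y)-f(\zeta+y).
\]
We claim that
\begin{equation}\label{eq:sign}
c\le\zeta\text{ on }[0,t]\quad\Longrightarrow\quad D_\zeta\ge0\text{ on }(0,\zeta-a(t)].
\end{equation}
If $\zeta-y\ge m_0$, this holds because $f$ is nonincreasing on $[m_0,\infty)$. Otherwise $\zeta-y=a(s)$ for some $s\le t$. Then $\zeta+y=2\zeta-a(s)\ge b(s)$, so $f(\zeta+y)\le g(s)=f(\zeta-y)$.

If $c\le\zeta$ everywhere, then $D_\zeta\ge0$ on all of $(0,\infty)$, since $\zeta-y\le\inf S$ then implies $\zeta+y\ge\sup S$. By reflection, $c\ge\zeta$ everywhere implies $D_\zeta\le0$.

Let $t>0$ be a critical point of $c$. Since $a'=1/I'(a)$ and $b'=1/I'(b)$, we can put
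\[
\theta=I'(b(t))=-I'(a(t))>0.
\]
Then $k(\theta)=\theta b(t)-t$ and $k(-\theta)=-\theta a(t)-t$. For every $\zeta$ it follows that
\begin{equation}\label{eq:sinh}
\int_0^\infty D_\zeta(y)\,2\sinh(\theta y)\,dy
=\E e^{-\theta(X-\zeta)}-\E e^{\theta(X-\zeta)}
=\big(1-e^{-2\theta\{\zeta-c(t)\}}\big)\,\E e^{-\theta(X-\zeta)}.
\end{equation}

\emph{Stage 2: the extrema of $c$ are not attained.}
Suppose that $c$ attains its supremum $\zeta$ at $t$, so that $D_\zeta\ge0$. If $t>0$, the integral in \eqref{eq:sinh} vanishes. If $t=0$, then $\int_0^\infty yD_\zeta(y)\,dy=\zeta-m_0=0$. In either case $D_\zeta=0$ almost everywhere, contrary to asymmetry. The infimum is treated in the same way. Consequently
\[
c^-:=\inf c=\liminf_{t\to\infty}c(t)<m_0<\limsup_{t\to\infty}c(t)=\sup c=:c^+,
\]
and neither $c^-$ nor $c^+$ is a value of $c$. At this stage they may be infinite.

\emph{Stage 3: the oscillation is bounded.}
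Choose $A<B$ with $c(A)>m_0>c(B)$. Let $t_1$ maximize $c$ on $[0,B]$, and put $\zeta=c(t_1)$. Let $t_3$ be the first point after $B$ at which $c=\zeta$, and let $t_2$ minimize $c$ on $[t_1,t_3]$. Then $0<t_1<t_2<t_3$, and $c\le\zeta$ on $[0,t_3]$. Both $t_1$ and $t_2$ are critical points. Let $\theta_1<\theta_2$ be the associated parameters, and put
\[
\Delta=2\theta_2\{\zeta-c(t_2)\},\qquad L=\E e^{-\theta_2(X-\zeta)},\qquad\PP^*=\PP_{-\theta_2}.
\]

Fix $\tau\in[t_2,t_3]$ and let $z=\zeta-a(\tau)$. Let $\widetilde D$ equal $D_\zeta$ on $(0,z]$ and $\min(D_\zeta,0)$ on $(z,\infty)$. By \eqref{eq:sign}, $\widetilde D$ is nonnegative before $z$ and nonpositive after $z$. Since $\widetilde D\le D_\zeta$, equation \eqref{eq:sinh} at $t_1$ gives $\int_0^\infty\widetilde D(y)\sinh(\theta_1y)\,dy\le0$. The ratio $\sinh(\theta_2y)/\sinh(\theta_1y)$ is increasing, so
\[
\int_0^\infty\widetilde D(y)\sinh(\theta_2y)\,dy
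\le\frac{\sinh(\theta_2z)}{\sinh(\theta_1z)}\int_0^\infty\widetilde D(y)\sinh(\theta_1y)\,dy\le0.
\]
Equation \eqref{eq:sinh} at $t_2$ now yields
\begin{equation}\label{eq:key}
1-e^{-\Delta}\le\frac1L\int_z^\infty\max\{D_\zeta(y),0\}\,e^{\theta_2y}\,dy\le\PP^*\{X<a(\tau)\},
\end{equation}
where the last step uses $D_\zeta(y)\le f(\zeta-y)$.

Next let $\eta=I'(a(\tau))\le-\theta_2$, so that $k(\eta)=\eta a(\tau)-\tau$. The exponential Markov inequality gives
\[
\PP^*\{X<a(\tau)\}\le e^{-(\theta_2+\eta)a(\tau)+k(\eta)-k(-\theta_2)}
=e^{-(\tau-t_2)-\theta_2\{a(\tau)-a(t_2)\}}.
\]
By convexity of $I$, we have $\tau-t_2\ge\theta_2\{b(\tau)-b(t_2)\}$. Hence
\begin{equation}\label{eq:chernoff}
\PP^*\{X<a(\tau)\}\le e^{-2\theta_2\{c(\tau)-c(t_2)\}}.
\end{equation}
Taking $\tau=t_3$ in \eqref{eq:key} and \eqref{eq:chernoff} gives $1-e^{-\Delta}\le e^{-\Delta}$, that is, $\Delta\le\log2$.

Now take a sequence of pairs $A<B$ with $c(A)\to c^+$ and $c(B)\to c^-$. Along it, $\zeta\to c^+$, $c(t_2)\to c^-$ and $t_1\to\infty$. Since $\theta_2$ stays away from zero, the bound on $\Delta$ shows that $d=c^+-c^-$ is finite. Since $d>0$, it also shows that $\theta_2$ stays bounded. The increasing functions $I'(b(t))$ and $-I'(a(t))$ agree at the points $t_2$, so they have a common finite limit $\theta_\infty>0$. Therefore
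\begin{equation}\label{eq:limits}
\lim_{t\to\infty}c'(t)=0,\qquad|a'(t)|\ge1/\theta_\infty,\qquad\Delta\to\Delta_\infty:=2\theta_\infty d>0.
\end{equation}

\emph{Stage 4: bounded oscillation is impossible.}
We improve the last step of \eqref{eq:key}. By Stage~1, $D_{c^-}\le0$. Also, $f$ is nondecreasing on $(-\infty,m_0]$. For $y>z$ we have $\zeta-y<m_0$, and so
\[
f(\zeta+y)\ge f(2c^--\zeta-y)\ge f(\zeta-y-2d).
\]
Thus $\max\{D_\zeta(y),0\}\le f(\zeta-y)-f(\zeta-y-2d)$. Substituting this in \eqref{eq:key} gives
\begin{align}
1-e^{-\Delta}
&\le\PP^*\{X<a(\tau)\}-e^{-2\theta_2d}\,\PP^*\{X<a(\tau)-2d\}\notag\\
&\le(1-e^{-2\theta_2d})\,\PP^*\{X<a(\tau)\}+\PP^*\{a(\tau)-2d\le X<a(\tau)\}.\label{eq:refined}
\end{align}

Let $t'$ be the last point of $[t_2,t_3]$ at which $c=\{\zeta+c(t_2)\}/2$. For $\tau\in[t',t_3]$, inequality \eqref{eq:chernoff} gives $\PP^*\{X<a(\tau)\}\le e^{-\Delta/2}$. The increase of $c$ over $[t',t_3]$ tends to $d/2$ along our sequence. By \eqref{eq:limits}, $t_3-t'\to\infty$, and hence $a(t')-a(t_3)\to\infty$.

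The number of disjoint intervals $[a(\tau)-2d,a(\tau))$ available with $\tau\in[t',t_3]$ therefore tends to infinity. Choosing one of smallest $\PP^*$-probability makes the last term of \eqref{eq:refined} tend to zero. In the limit,
\[
1-e^{-\Delta_\infty}\le(1-e^{-\Delta_\infty})\,e^{-\Delta_\infty/2},
\]
which contradicts $\Delta_\infty>0$. So $f$ is symmetric, and its centre of symmetry is its mean.
\end{proof}

\end{document}
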